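# Asymptotically Efficient Network Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a network auction, each buyer chooses both a bid and which neighbors to tell about the sale. For a single item, no incentive compatible and individually rational mechanism is efficient without running a deficit. We show that the welfare lost to this conflict becomes a vanishing fraction of the optimum as the supply grows, provided that some units may remain unsold.

For $k$ identical units and at most $n$ unit-demand agents, we give a randomized mechanism that is incentive compatible and individually rational in expectation and never runs a deficit. On every network and for all values, its expected welfare is a $1-O((\log n)^{1/3}k^{-1/48})$ fraction of the optimum. It needs to know only $n$ and $k$. A supply of $\Omega(\log n)$ is necessary for any constant fraction.

If the seller never pays an agent, the relevant parameter is the depth of the tree of critical agents. Given a bound $d$ on this depth, a deterministic mechanism obtains a $1-O_{m,\Delta}(\sqrt{d/k})$ fraction in combinatorial auctions with $k$ copies of each of $m$ goods. Valuations are arbitrary over bundles with at most $\Delta$ copies of each good. Already for one good, no mechanism that never pays an agent guarantees more than $k/(k+d-1)$, and among these mechanisms the rate $k^{-1/2}$ is optimal for fixed $d\ge2$.

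## 1 Introduction

A seller in a social network reaches most buyers only through other buyers, who have little reason to recruit competitors. Li et al. [9] introduced auctions in which bidding truthfully and inviting all neighbors is a dominant strategy. The VCG mechanism extends to this setting, but it may run a large deficit. In fact, no mechanism combines incentive compatibility (IC), individual rationality (IR), weak budget balance (WBB) and efficiency [8, 15].

Xiao, Lin, Khoussainov and Song [16] examined this conflict for one item. They showed that an efficient mechanism owes each agent at least her *participation reward*, the utility she can secure by inviting nobody. They also showed that a deterministic mechanism with the other three properties cannot guarantee any constant fraction of the optimal welfare. Chen et al. [1] proved related negative results under false-name attacks.

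With several units, even IC has been hard to obtain. The first proposals [6, 18] turned out to be manipulable, and truthful mechanisms were given later in [3, 5, 10]. Among them, MUDAN [3] guarantees a $1/k$ fraction of the optimum over the agents it explores. Guo et al. [5] found the cheapest payments that implement the efficient allocation, but a deficit is still possible. Zhang et al. [17] designed randomized mechanisms, including a multi-unit one. Their notion of approximate efficiency assumes values in $[0,1]$ and allows both a multiplicative and an additive loss.

In double auctions, a similar conflict fades as the market grows [11], because one trader has little influence on a large market. That reasoning fails in a network. However large the market is, one agent can cut off nearly all of it, and on a path most agents can cut off a constant fraction. We show that large network auctions can nevertheless be almost efficient. To our knowledge, ours are the first IC, IR and WBB network auctions whose worst-case welfare is shown to approach the optimum over all agents.

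**Contributions.** Our mechanisms use no prior on values, and they may leave units unsold. Section 2 gives the definitions.

1. We define a test that marks a small fraction of any set of agents as *suspects* (Section 3). Along any chain of critical agents, few members of the set can cut the chain and still pass the test.

2. Using the test, we design the screening mechanism (SM) for $k$ identical units and at most $n$ unit-demand agents. It is IC and IR in expectation, and it is WBB. On **every** network it obtains a $1-O((\log n)^{1/3}k^{-1/48})$ fraction of the optimal welfare in expectation (Theorem 1). This is our main result.

3. For combinatorial auctions with bounded bundles we design the buffered VCG mechanism (BVCG). It is deterministic, IC and IR, and it never pays an agent. It obtains a $1-O_{m,\Delta}(\sqrt{d/k})$ fraction on networks whose critical tree has depth at most a given $d$ (Theorem 2). For unit-demand agents it is also false-name-proof (Theorem 3).

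4. We prove lower bounds, which also hold for randomized mechanisms (Theorem 4). For identical units and unit demand, the supply needed for near-efficiency lies between logarithmic and polylogarithmic in $n$. If agents cannot be paid, it is linear in the depth.

Table 1 compares the mechanisms. All of them are IC and IR.

**Table 1.** Worst-case welfare guarantees.

| Mechanism | Supply | WBB | Pays agents | Fraction of optimal welfare |
|---|---|---|---|---|
| VCG [5, 9] | $k$ units | no | yes | $1$ |
| IVCG [16] | one unit | yes | no | no positive constant |
| MUDAN [3] | $k$ units | yes | no | $1/k$, over explored agents only |
| SM (randomized) | $k$ units | yes | yes | $1-O((\log n)^{1/3}k^{-1/48})$ |
| BVCG | $k$ copies of $m$ goods | yes | no | $1-O_{m,\Delta}(\sqrt{d/k})$, for depth $\le d$ |

## 2 The Model and Basic Definitions

There is a seller $s$ and there are agents $1,\dots,n$. The seller has a fixed set of neighbors. Each agent $j$ has a private valuation $v_j$ and a private set of neighbors $r_j$. The neighbor relation need not be symmetric. An agent reports a valuation and a subset of her neighbors, and a list of such reports is a *profile*. When no confusion can arise, we also write $v_j$ and $r_j$ for the reports.

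The *spreading graph* has an edge from the seller to each of her neighbors, and from each agent to each neighbor she reports. An agent is *activated* if she is reachable from $s$, and $A$ denotes the set of activated agents. A mechanism sees only the reports of $A$, and it allocates goods and assigns payments only to $A$. Utility is value minus payment.

Except in Section 5, there are $k$ identical units, each agent wants one unit, and $v_j\ge0$ is a number. We write $\mathrm{OPT}$ for the maximum welfare of an allocation to $A$.

**Definition 1 (Properties).** A mechanism is *IC* if, whatever the others report, each agent maximizes her expected utility by reporting her true valuation and all her neighbors. It is *IR* if that expected utility is non-negative. It is *WBB* if the expected payments have a non-negative sum, and *subsidy-free* if each expected payment is non-negative. It is *$\rho$-efficient* on a class of networks if, under truthful reports, its expected welfare is at least $\rho\cdot\mathrm{OPT}$ for every network in the class and all valuations.

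Expectations refer only to the coins of the mechanism. In our mechanisms, the payments are not random and the supply is respected in every outcome.

**Definition 2 (Critical Tree).** For $j\in A$, let $O_j$ be the set of agents reachable from $s$ by a path that avoids $j$. Let $D_j=A\setminus O_j$, and put $D_s=A$. Agent $j$ is a *critical ancestor* of each agent in $D_j\setminus\{j\}$. This is the ancestor relation of a tree rooted at $s$, the dominator tree of the spreading graph, which we call the *critical tree*. The *depth* of an agent is her distance from $s$ in this tree, and the depth of a network is the largest depth of an agent. The *branches* of $j$ are the sets $D_l$ for the children $l$ of $j$.

**Lemma 1.** *Suppose that $j\in A$ withholds some of her reported neighbors, and mark the resulting objects with primes.*

*(a) Agent $j$ keeps the same critical ancestors, and $O_i'=O_i$ whenever $i$ is $j$ or one of these ancestors.*

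*(b) The set $A\setminus A'$ is a union of old branches of $j$. So is every new branch of $j$.*

*(c) If $l\in A'$, then $O'_l\subseteq O_l$. If $l\in A\setminus A'$, then $A'\subseteq O_l$.*

*Proof.* A simple path to $j$ uses no edge leaving $j$, and a path from $s$ that avoids $i$ also avoids $j$. This gives (a). Part (c) holds because every path from $s$ in the new graph is an old path that visits only agents of $A'$.

For (b), note that by (a) only agents in branches of $j$ can be deactivated. Let $l$ be a child of $j$. A simple path to a member of $D_l$ visits $j$ before $l$, so its part from $l$ onward survives. Hence either $l$ and all of $D_l$ are deactivated, or $D_l\subseteq D_l'$. In the second case $D_l$ lies inside a single new branch of $j$. ∎

A *pruning by $j$* deletes some branches of $j$, possibly none, from the critical tree. By Lemma 1(b), any set of agents that $j$ can remove by withholding can also be removed by a pruning.

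## 3 Detecting Withheld Referrals

If an agent can win cheaply by cutting off her descendants, IC forces the mechanism to give her the same utility when she invites them. The seller cannot afford this for every agent on a long chain. We therefore refuse to serve agents who appear to stand at the end of a chain that has been cut. The difficulty is that side branches of any size may disguise the chain, and that we can refuse only a few agents. The following statistic is built on the distinction between heavy and light edges [14].

Let $\psi(z)=z$ for $z\ge2$, and $\psi(z)=1$ for $1\le z<2$.

**Definition 3 (Suspects).** Let $j\in S\subseteq A$, and let $s=j_0,j_1,\dots,j_h=j$ be the path to $j$ in the tree. Put $\mu_a=|S\cap D_{j_a}|$ for $0\le a\le h$, and $\mu_{h+1}=1$. The *branching index* of $j$ is
$$B_S(j)=\prod_{a=0}^{h}\psi(\mu_a/\mu_{a+1}).$$
Agent $j$ is a *suspect of $S$* if $|S|>\sqrt k$ and $B_S(j)<|S|^{1/4}$.

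The same definition applies to a pruned tree. In a star, every member of $S$ has index $|S|$. On a path, the last member of $S$ has index at most $2$.

**Lemma 2.** *Every set $S$ has at most $k^{-1/16}|S|$ suspects.*

*Proof.* We may assume $|S|>\sqrt k$. Attach a new leaf to each member of $S$. Let $\mu(u)$ be the number of new leaves in the subtree of a node $u$, and discard the nodes with $\mu(u)=0$. Set $f=1$ on the new leaves, and at every other node set
$$f(u)=\sum_{c\text{ child of }u}\psi\big(\mu(u)/\mu(c)\big)^{-3/2}f(c).$$
Then $f(s)=\sum_{j\in S}B_S(j)^{-3/2}$.

We show by induction that $f(u)\le\sqrt{\mu(u)}$. Write $\mu=\mu(u)$. At most one child $c$ has $\mu(c)>\mu/2$. Let $\mu'$ be this value, or $0$ if there is no such child. Each other child $c$ contributes at most $\mu(c)^2/\mu^{3/2}\le\mu(c)/(2\sqrt\mu)$. Hence
$$f(u)\le\sqrt{\mu'}+\frac{\mu-\mu'}{2\sqrt\mu}\le\sqrt\mu .$$

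A suspect contributes more than $|S|^{-3/8}$ to $f(s)\le|S|^{1/2}$. So there are at most $|S|^{7/8}\le k^{-1/16}|S|$ suspects. ∎

The next inequality says that few positions in a sequence are preceded by large terms at many scales. It is a discrete relative of the dimension bounds for mean porous sets [7].

**Lemma 3.** *For positive integers $c_1,\dots,c_r$, let $\lambda_0=1$ and*
$$\lambda_i=\prod_{a=1}^{i}\psi\Big(1+\frac{c_a}{1+c_{a+1}+\dots+c_i}\Big)^{1/3}\qquad(1\le i\le r).$$
*Then $\sum_{i=0}^r\lambda_i\le1+10(c_1+\dots+c_r)$.*

*Proof.* We use induction on $r$. The case $r=0$ is trivial. Let $c_t$ be a largest term. By induction, $\sum_{i<t}\lambda_i\le1+10\sum_{a<t}c_a$.

Now let $i\ge t$. The factors of $\lambda_i$ with $a<t$ equal $1$, because their denominators exceed $c_t\ge c_a$. Put
$$u_i=1+c_{t+1}+\dots+c_i,\qquad g(u)=\psi(1+c_t/u)^{1/3}-1 .$$
Then $\lambda_i=(1+g(u_i))\lambda_i'$, where $\lambda'_i$ is the product of the factors with $a>t$.

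Induction, applied to each prefix of $c_{t+1},\dots,c_r$, gives $\lambda'_t+\dots+\lambda'_i\le10u_i$. So the terms $\lambda'_i$ with $u_i\le u$ have sum at most $10u$, for every $u>0$. The function $g$ is non-negative and non-increasing, and it vanishes for $u>c_t$. Integrating over its level sets gives
$$\sum_{i\ge t}\lambda_i'\,g(u_i)\le10\int_0^{c_t}g(u)\,du\le10\int_0^{c_t}\Big((2c_t/u)^{1/3}-1\Big)du\le9c_t .$$
Induction also gives $\sum_{i\ge t}\lambda'_i\le1+10\sum_{a>t}c_a$. Adding the three bounds and using $1+9c_t\le10c_t$ proves the lemma. ∎

**Lemma 4.** *Let $S\subseteq A$, and let $s=j_0,j_1,\dots,j_h$ be a downward path in the critical tree. For $1\le i<h$ with $j_i\in S$, consider the prunings by $j_i$ that delete $D_{j_{i+1}}$ and after which $j_i$ is not a suspect of the surviving part $S'$ of $S$. Let $w_i$ be the maximum of $\min\{1,k/|S'|\}$ over these prunings. Let $w_i=0$ if there is no such pruning or if $j_i\notin S$. Then $\sum_iw_i=O(k^{15/16})$, with an absolute constant.*

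*Proof.* Put $c_a=|S\cap(D_{j_a}\setminus D_{j_{a+1}})|$ for $0\le a<h$. For each $i$ with $w_i>0$, fix a pruning that attains $w_i$. After this pruning, the numbers of Definition 3 for $j_i$ satisfy $1\le\mu_i\le c_i$ and $\mu_a=c_a+\dots+c_{i-1}+\mu_i$ for $a<i$. Since $\psi$ is non-decreasing,
$$B_{S'}(j_i)\le c_i\beta_i,\qquad\text{where }\ \beta_i=\prod_{a<i}\psi\Big(1+\frac{c_a}{1+c_{a+1}+\dots+c_{i-1}}\Big).$$

For $y\in\{1,2,4,\dots\}$, let $I_y$ be the set of these indices $i$ with $y/2<|S'|\le y$. Suppose $I_y$ is non-empty. Let $i^*$ be its largest element and let $I=I_y\setminus\{i^*\}$. The pruning by $j_{i^*}$ shows that $\sum_{a<i^*}c_a\le y-1$. Every $i\in I$ has $c_i\ge1$, so $|I_y|\le y$.

Apply Lemma 3 to the non-zero terms among $c_0,\dots,c_{i^*-1}$. Distinct indices $i\in I$ correspond to distinct prefixes of that sequence, so $\sum_{i\in I}\beta_i^{1/3}\le10y$. By Hölder's inequality,
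$$\sum_{i\in I}(c_i\beta_i)^{1/4}\le\Big(\sum_{i\in I}c_i\Big)^{1/4}\Big(\sum_{i\in I}\beta_i^{1/3}\Big)^{3/4}\le10^{3/4}y .$$
If $y>2\sqrt k$, then $|S'|>\sqrt k$. As $j_i$ is not a suspect, each term on the left is then at least $(y/2)^{1/16}$. Hence $|I_y|\le7y^{15/16}$. Summing over powers of two,
$$\sum_iw_i\le\sum_{y\le2\sqrt k}y+\sum_{y>2\sqrt k}7y^{15/16}\min\{1,2k/y\}=O(k^{15/16}).\qquad∎$$

## 4 Efficiency in Arbitrary Networks

Let $\varepsilon=(C_0\ln n)^{1/3}k^{-1/48}$, where $C_0\ge2$ is an absolute constant chosen in Lemma 7. Until Theorem 1 we assume $n>k$ and $\varepsilon\le1/10$. In particular, $k^{-1/16}\le\varepsilon^3$. Put $K=(1-2\varepsilon)k$.

The mechanism has three ingredients. The first is a nearly efficient allocation that excludes suspects. The second gives each agent whatever she could have obtained from the first by bidding less and pruning. The third pays agents with very low bids to give up these claims.

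**The base allocation.** The *prices* are the numbers $(1+\varepsilon)^z$ with $z\in\mathbb Z$. For a price $p$, let $p^+=(1+\varepsilon)p$ and $S_p=\{l\in A:v_l\ge p\}$. For $v_j>0$, the *rounded bid* $\hat v_j$ is the largest price that is at most $v_j$. When $S_p\ne S_{p^+}$, let
$$q_p=\min\Big\{1,\frac{\max\{0,K-|S_{p^+}|\}}{|S_p\setminus S_{p^+}|}\Big\}.$$
Giving each agent the share $q_{\hat v_j}$ distributes at most $K$ units greedily by rounded bid, with ties shared equally. Note that
$$q_p\le\min\{1,k/|S_p|\}.\tag{1}$$
The *base share* of agent $j$ is $b_j=q_{\hat v_j}$ if $v_j>0$ and both of the following conditions hold:

(i) $\hat v_j\ge v_l/k^2$ for every other agent $l$ in the tree;

(ii) $j$ is not a suspect of $S_{\hat v_j}$.

Otherwise $b_j=0$. This definition makes sense for any rooted tree with bids, including a pruned one.

**Claims.** For $w\ge0$, let $\pi_j(w)$ be the largest base share that $j$ can obtain by changing her bid to a number in $[0,w]$ and performing a pruning. The maximum exists because base shares take finitely many values. The function $\pi_j$ is non-decreasing and does not depend on $v_j$.

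Let $H_j$ be the highest bid in $O_j$, or $0$ if $O_j$ is empty. No pruning by $j$ removes a member of $O_j$. By (i), a positive share therefore requires a rounded bid of at least $H_j/k^2$. In particular,
$$\pi_j(w)=0\quad\text{for }w<H_j/k^2.\tag{2}$$

**Thresholds.** Let $i_1$ be the highest bidder, with ties broken by index. Let $H=v_{i_1}$ and $R=H_{i_1}$. Let $R_j$ be the value of $R$ in the profile where the bid of $j$ is replaced by $0$, and put $t_j=R_j/(4nk^2)$.

> **The Screening Mechanism (SM).** Agent $j$ receives a unit with probability $x_j$, where $x_j=\pi_j(v_j)$ if $v_j\ge t_j$ and $x_j=0$ otherwise. She pays $v_jx_j-U_j(v_j)$, where
> $$U_j(v)=\int_0^{\max\{v,t_j\}}\pi_j(w)\,dw .$$

Lemma 7 shows that $\sum_jx_j\le k$. To realize the probabilities, place intervals of lengths $x_j$ end to end, starting at $0$, and draw $u$ uniformly from $[0,1)$. Serve the agents whose intervals contain one of the points $u,u+1,\dots,u+k-1$.

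The incentive argument combines Myerson's payment formula [12] with monotonicity in invitations, as in [5, 8].

**Lemma 5.** *SM is IC and IR.*

*Proof.* Fix the reports of the others and the neighbors reported by $j$. Neither $\pi_j$ nor $t_j$ depends on her bid. The function $U_j$ is convex and non-negative, and her allocation $x_j(v')$ at a bid $v'$ is a subgradient of $U_j$ at $v'$. If her value is $v$, the bid $v'$ gives her utility
$$U_j(v')+x_j(v')(v-v')\le U_j(v),$$
with equality at $v'=v$. It remains to show that withholding neighbors raises neither $\pi_j$ nor $t_j$.

The base share of $j$ depends on the tree only through the set of agents present and the sets $O_i$ along her path. By Lemma 1(a) and (b), withholding followed by a pruning gives the same base share as a single pruning of the original tree. So $\pi_j$ does not increase.

For $t_j$, replace the bid of $j$ by $0$, and let $l$ be the highest bidder before withholding. If $l$ stays activated, she remains the highest bidder and $O'_l\subseteq O_l$. Otherwise all remaining agents lie in $O_l$. Both statements follow from Lemma 1(c), and in both cases $R_j$ does not increase. ∎

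**Lemma 6.** *SM is WBB.*

*Proof.* If $H=0$, all payments are zero. Assume $H>0$.

An agent with $v_j<t_j$ receives at most $t_j$. For such an agent $v_j<R_j$, so raising her bid from $0$ back to $v_j$ does not change the highest bidder. Hence $R_j\le R$. Together, these agents receive at most $R/(4k^2)$.

By (2), an agent with $v_j\ge t_j$ pays at least $x_jH_j/k^2\ge0$, and she has $x_j\ge b_j$. Let $T$ be the set of agents with the highest rounded bid. Its members bid at least $H/2$, so they satisfy $v_j\ge t_j$ and condition (i). If $T=\{i_1\}$, then $b_{i_1}=1$ and $i_1$ pays at least $R/k^2$.

Suppose $|T|\ge2$. At most one $j\in T$ has $T\subseteq D_j$, and every other member has $H_j\ge H/2\ge R/2$. By Lemma 2, at least $\frac34|T|-1\ge|T|/4$ of these other members are not suspects of $T$. Each of them has base share $\min\{1,K/|T|\}$, so their shares sum to at least $1/2$. Together they pay at least $R/(4k^2)$. ∎

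**Lemma 7.** *If $C_0$ is large enough, then $\sum_jx_j\le k$ on every profile.*

*Proof.* Put $K'=(1-\varepsilon)k$, so that $K\le(1-\varepsilon)K'$. Only agents with positive bids are served, so we may assume that there are more than $K'$ of them. Let $\bar p$ be the largest price with $|S_{\bar p}|>K'$. Put $Y=S_{\bar p^+}$ and $Q=S_{\bar p}\setminus Y$. Then $|Y|\le K'$ and $Q\neq\emptyset$.

For each $j$ with $x_j>0$, fix a *witness*: a bid of at most $v_j$ and a pruning that together give her base share $x_j$. Let $p_j$ be the rounded bid of the witness. Let $Z_j\subseteq D_j$ consist of $j$ and the agents that the pruning deletes. Call such an agent $j\notin Y$ *light* if $|Z_j\cap Y|\le\varepsilon|Y|$ and $|Z_j\cap Q|\le\varepsilon|Q|$, and *heavy* otherwise.

*Step 1: the agents of $Y$ and the light agents receive at most $K'$.* Let $j$ be light. Since $j\notin Y$, we have $p_j\le\bar p$. If $p_j<\bar p$, then in the witness at least $(1-\varepsilon)|S_{\bar p}|>K$ agents bid $p_j^+$ or more, and her share would be zero. So $p_j=\bar p$ and $j\in Q$. It follows that
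$$x_j\le\frac{\max\{0,K-(1-\varepsilon)|Y|\}}{(1-\varepsilon)|Q|}\le\frac{K'-|Y|}{|Q|}.$$
Thus the light agents receive at most $K'-|Y|$ in total, and the agents of $Y$ receive at most $|Y|$.

*Step 2: apart from three agents, the witnesses use $O(\varepsilon^{-1}\ln n)$ prices.* If $i_1\in O_j$, then $p_j\in[H/k^2,H]$ by (i). The remaining agents are $i_1$ and her critical ancestors. Set aside $i_1$ and one highest bidder of $O_{i_1}$.

Every other ancestor $j$ of $i_1$ has $R_j=R$ and $v_j\le R$. Among those with $x_j>0$, set aside the one nearest to the seller. Her bid is positive and at least her threshold $R/(4nk^2)$. She lies in $O_j$ for each later ancestor $j$. So every later ancestor with $x_j>0$ has $p_j\in[R/(4nk^4),R]$. Since $k<n$, the two intervals contain $O(\varepsilon^{-1}\ln n)$ prices.

*Step 3: the heavy agents receive at most $\varepsilon k$.* Let $F$ be the set of agents $j$ with $|D_j\cap Y|>\varepsilon|Y|$ or $|D_j\cap Q|>\varepsilon|Q|$. It contains all heavy agents and is closed under taking critical ancestors. Its members with no child in $F$ have disjoint sets $D_j$, so there are at most $2/\varepsilon$ of them. Hence $F$ is covered by at most $2/\varepsilon$ downward paths from $s$.

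Consider one such path $s,j_1,\dots,j_h$. Call a heavy agent $j_i$ *cutting* if $i<h$ and her witness deletes $D_{j_{i+1}}$. The sets $Z_j$ of the other heavy agents on the path are pairwise disjoint, so there are at most $2/\varepsilon$ of those agents.

Fix a price $p$, and let $j$ be a cutting agent with $p_j=p$. Then $j\in S_p$. In her witness, the agents bidding at least $p$ are exactly the surviving part $S'$ of $S_p$. She is not a suspect of $S'$, and $x_j\le\min\{1,k/|S'|\}$ by (1). By Lemma 4, the cutting agents on the path with $p_j=p$ receive $O(k^{15/16})$ in total.

Sum over the paths and over the prices of Step 2. The heavy agents receive at most
$$3+\frac2\varepsilon\Big(\frac2\varepsilon+O(\varepsilon^{-1}\ln n)\cdot O(k^{15/16})\Big)\le C_1\varepsilon^{-2}k^{15/16}\ln n=\frac{C_1}{C_0}\,\varepsilon k,$$
where $C_1$ is an absolute constant that does not depend on $C_0$. Take $C_0\ge C_1$. Steps 1 and 3 then give $\sum_jx_j\le K'+\varepsilon k=k$. ∎

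**Theorem 1.** *There is an absolute constant $C$ with the following property. For all $n\ge2$ and $k\ge1$, there is a randomized mechanism for $k$ identical units and unit-demand agents that is IC, IR, WBB and*
$$\big(1-C(\ln n)^{1/3}k^{-1/48}\big)\text{-efficient}$$
*on all networks with at most $n$ agents.*

*Proof.* Let $C=10C_0^{1/3}$, so that the claimed ratio is $1-10\varepsilon$. If $n\le k$, give every activated agent a unit for free. If $\varepsilon>1/10$, sell nothing. Otherwise use SM. By Lemmas 5, 6 and 7, only the welfare bound remains.

If $b_j>0$, condition (i) gives $v_j\ge R_j/k^2\ge t_j$. Hence $x_j\ge b_j$ for every $j$.

The shares $q_{\hat v_j}$ form an optimal fractional allocation of $K$ units for the rounded bids. Comparing them with the allocation that gives $K/k$ to each of the $k$ highest bidders, we get
$$\sum_j\hat v_j\,q_{\hat v_j}\ge\frac{1-2\varepsilon}{1+\varepsilon}\,\mathrm{OPT}\ge(1-3\varepsilon)\,\mathrm{OPT}.$$
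The agents who fail (i) contribute at most $KH/k^2\le\mathrm{OPT}/k$ to this sum. By Lemma 2 and (1), those who fail (ii) contribute at most
$$k^{-1/16}\sum_pp\cdot\min\{|S_p|,k\}\le k^{-1/16}(1+1/\varepsilon)\,\mathrm{OPT}\le2\varepsilon^2\,\mathrm{OPT}.$$
The first inequality holds because $\min\{|S_p|,k\}$ counts the members of $S_p$ among the $k$ highest bidders, and the prices up to a bid $v$ sum to at most $(1+1/\varepsilon)v$. The expected welfare is therefore at least $(1-4\varepsilon)\mathrm{OPT}$. ∎

**Remark.** SM does not have to enumerate prunings. Fix $j$ and a rounded bid $p$. Condition (i) forces her to delete every branch containing a bid above $k^2p$. Subject to that, her base share depends on the pruning only through the numbers of surviving members of $S_p$ and $S_{p^+}$. A subset-sum table over her branches lists the attainable pairs. These data change only when $p$ passes some $v_l$, $v_l/(1+\varepsilon)$ or $v_l/k^2$. So SM takes a number of arithmetic operations polynomial in $n$, counting rounding to a price as one operation.

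## 5 Combinatorial Auctions without Subsidies

Now there are $m$ goods with $k$ copies each. Bundles come from a public set $X\subseteq\{0,\dots,\Delta\}^m$ that contains $0$, where $\Delta\ge1$. A valuation is any function $v_j:X\to\mathbb R_{\ge0}$ with $v_j(0)=0$. Complements are allowed.

Let $W_c(S)$ be the optimal welfare of a set $S$ of agents under the supply vector $c$. A number used as a supply stands for that many copies of every good. Given a depth bound $d\ge1$, put
$$\Gamma=(2m\Delta+1)^m,\qquad\nu=\lfloor4\Gamma^2\sqrt{dk}\rfloor,\qquad K=k-\Delta\nu .$$
We assume $24m\Delta\Gamma^2\sqrt{d/k}<1$. Otherwise the mechanism sells nothing and the welfare bound below is empty. The assumption gives $d\le k$ and $K\ge\max\{k/2,\Delta\}$.

Ties between optimal allocations are broken lexicographically, using the agents' indices and a fixed order on $X$.

> **The Buffered VCG Mechanism (BVCG).** An agent of depth greater than $d$ receives nothing and pays nothing. Every other agent $j$ receives her bundle $y$ in the optimal allocation of supply $K$ to $O_j\cup\{j\}$, and pays
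> $$P_j(y)=W_K(O_j)-W_{K-y}(O_j).$$

Such an agent has utility $W_K(O_j\cup\{j\})-W_K(O_j)$. This is the participation reward of [16] for supply $K$, delivered in goods. Similar prices for identical units appear in [5, 6]. Different agents are served according to different optimal allocations, and we must show that the $\Delta\nu$ copies held back cover the disagreement.

Fix a profile. In Lemmas 8 and 9 we perturb each $v_l(y)$ slightly, by $-\eta^l$ times the rank of $y$ in $X$. For small $\eta>0$, distinct assignments of bundles then have distinct total values, and the unique optima are those chosen by the tie-breaking rule. Let $x$ be the optimal allocation of supply $K$ to $A$.

We use the Steinitz lemma in the following form [4]. Vectors in $\mathbb R^m$ that have maximum norm at most $\Delta$ and sum to zero can be ordered so that every partial sum has maximum norm at most $m\Delta$. The next proof follows the proximity argument of Eisenbrand and Weismantel [2].

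**Lemma 8.** *Let $D\subseteq A$ contain $t$ agents $l$ with $x_l\ne0$. Let $y$ be the optimal allocation of supply $K$ to $A\setminus D$. Then at most $(\Gamma-1)t$ agents $l\in A\setminus D$ have $y_l\ne x_l$.*

*Proof.* Let $\sigma$ and $\sigma'$ be the unused supplies under $x$ and $y$. Form a multiset from three kinds of vectors:

1. the non-zero vectors $y_l-x_l$ with $l\notin D$;
2. for each good $g$, $|\sigma'_g-\sigma_g|$ copies of the unit vector $e_g$, with the sign of $\sigma'_g-\sigma_g$;
3. the $t$ non-zero vectors $-x_l$ with $l\in D$.

These vectors sum to zero. We claim that no non-empty submultiset made of the first two kinds sums to zero.

Suppose one does. It involves a non-empty set $J$ of agents, and its unit vectors have a sum $u$ that lies coordinatewise between $0$ and $\sigma'-\sigma$. Switching the agents of $J$ from $x$ to $y$ leaves unused supply $\sigma+u\ge0$. Switching them from $y$ to $x$ leaves $\sigma'-u\ge0$. So both switches are feasible, and they change the welfare by opposite non-zero amounts. This contradicts the optimality of $x$ or of $y$.

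If $t=0$, the claim shows that the multiset is empty. Otherwise, order it by the Steinitz lemma and read the order cyclically. The vectors of the third kind split the others into $t$ runs. By the claim, a run of length $L$ passes through $L+1$ distinct partial sums. These are integer points of $[-m\Delta,m\Delta]^m$, so $L\le\Gamma-1$. ∎

**Definition 4 (Movers).** An agent $j$ of depth at most $d$ is a *mover* if BVCG gives her a bundle other than $x_j$.

Each mover moves in a different market, so Lemma 8 alone does not bound their number.

**Lemma 9.** *There are at most $\nu$ movers.*

*Proof.* For each non-zero $z\in\{-\Delta,\dots,\Delta\}^m$, list the agents $l$ with $x_l+z\in X$ in decreasing order of $v_l(x_l+z)-v_l(x_l)$. There are at most $\Gamma$ lists. Let $\tau=\lceil\sqrt{dk}\rceil$. Let $E$ consist of the first $\Gamma\tau$ agents of each list, together with all agents with $x_l\ne0$. Then $|E|\le\Gamma^2\tau+mk$.

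Let $j$ be a mover, let $D=D_j\setminus\{j\}$, and let $y$ and $t$ be as in Lemma 8. Put $z=y_j-x_j$. Every agent $l$ who precedes $j$ in the list of $z$ lies in $D$ or has $y_l\ne x_l$. Otherwise we could improve $y$, using the same goods, by giving $x_j$ to $j$ and $x_l+z$ to $l$.

At most $\Gamma^2\tau$ movers are among the first $\Gamma\tau$ agents of their list. For any other mover $j$, the first $\Gamma\tau$ agents of her list all precede her, so
$$\Gamma\tau\le|D\cap E|+(\Gamma-1)t\le\Gamma\,|D\cap E| .$$
She is thus a critical ancestor of at least $\tau$ members of $E$. Each member of $E$ has at most $d$ critical ancestors of depth at most $d$. So there are at most $d|E|/\tau$ such movers. In total, the number of movers is at most
$$\Gamma^2\tau+d\Gamma^2+dmk/\tau\le4\Gamma^2\sqrt{dk}.\qquad∎$$

**Theorem 2.** *BVCG respects the supply and is IC, IR and subsidy-free on all networks. On networks of depth at most $d$ it is $\big(1-24m\Delta\Gamma^2\sqrt{d/k}\big)$-efficient.*

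*Proof.* By Lemma 9, at most $K+\Delta\nu=k$ copies of each good are allocated. By Lemma 1(a), agent $j$ affects neither her depth nor the prices $P_j$. If her depth is at most $d$, she receives a bundle that maximizes $v_j(y)-P_j(y)$. Since $P_j\ge0$ and $P_j(0)=0$, the mechanism is IC, IR and subsidy-free.

For the welfare bound we first show that, for integers $0\le a\le c$ with $c>0$,
$$W_{c-a}(S)\ge\Big(1-\frac{m(a+\Delta)}c\Big)W_c(S).\tag{3}$$
We may assume $a+\Delta\le c$. Take an optimal allocation for supply $c$, and consider a good of which more than $c-a$ copies are used. Mark its holders in increasing order of value per copy held, until the unmarked holders use at most $c-a$ copies. They still use at least $c-a-\Delta$ copies. So the marked agents hold at most an $(a+\Delta)/c$ fraction of the copies in use, and their value is at most that fraction of $W_c(S)$. Removing the agents marked for any good proves (3).

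By (3), every price satisfies $P_j(y)\le2m\Delta\,W_K(O_j)/K\le4m\Delta\,\mathrm{OPT}/k$. A mover $j$ could have bought $x_j$, so the bundle she receives is worth at least $v_j(x_j)-P_j(x_j)$ to her. If the network has depth at most $d$, every other agent $l$ receives $x_l$. The welfare is therefore at least $W_K(A)-4m\Delta\nu\,\mathrm{OPT}/k$. Finally, (3) gives $W_K(A)\ge(1-2m\Delta\nu/k)\mathrm{OPT}$, and $6m\Delta\nu/k\le24m\Delta\Gamma^2\sqrt{d/k}$. ∎

In a *false-name attack* [1, 16], an agent creates replicas that only she and her other replicas can invite. Each identity reports any valuation and invites any of her neighbors and identities. The agent pays for all her identities. A unit-demand agent, for whom $X=\{0,e_1,\dots,e_m\}$, enjoys the best of the goods they obtain. A mechanism is *false-name-proof* if no attack is better for her than the truthful report.

**Theorem 3.** *For unit-demand agents, BVCG is false-name-proof.*

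*Proof.* An attack by $j$ changes neither $O_j$ nor her depth. Every replica $l$ is deeper than $j$ and has $O_l\supseteq O_j$. If $j$ has depth greater than $d$, no identity receives anything.

Otherwise we use Shapley's theorem [13] that adding a buyer to an assignment problem does not decrease the marginal value of an object. It gives $P_l(e_g)\ge P_j(e_g)$ for every good $g$. All payments are non-negative. So an attack that obtains $g$ costs at least $P_j(e_g)$, the price at which $j$ could have bought $g$ herself. ∎

## 6 Lower Bounds

The bounds below apply to randomized mechanisms and use only tree networks. The instance in part (b) resembles one that Fang et al. [3] use for mechanisms that must sell every unit.

**Theorem 4.** *Let an IC and IR mechanism sell $k$ identical units to unit-demand agents, and let $0<\rho\le1$.*

*(a) If it is WBB and $\rho$-efficient on paths with at most $n$ agents, then $\ln n=O\big((k/\rho)\ln(8/\rho)\big)$.*

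*(b) If it is subsidy-free and $\rho$-efficient on trees of depth at most $d$, then $\rho\le k/(k+d-1)$.*

*(c) If it is subsidy-free and $\rho$-efficient on trees of depth at most $2$, then $\rho\le1-\lfloor\sqrt{k/2}\rfloor/(16k)$.*

*Proof.* All parts use one observation. Suppose an agent of value $v$ can win with probability $x$ by bidding $v'\le v$ and withholding her children. By IR she then pays at most $xv'$. By IC her truthful utility is therefore at least $x(v-v')$.

*Part (a).* Let $\gamma=8/\rho$, $T=\lfloor8k/\rho\rfloor+1$ and $B=\lceil2\gamma^T\rceil$. It suffices to show that $n<TB$. Suppose not, and take a path made of $T$ consecutive blocks of $B$ agents. In each block $\ell$, independently choose a uniformly random agent $j_\ell$ and give her value $\gamma^\ell$. All other values are $0$.

Let $j_\ell$ bid $\gamma^\ell/2$ and withhold her child. The other remaining values sum to at most $2\gamma^{\ell-1}$, so she wins with probability at least $\rho-4/\gamma=\rho/2$. Her truthful utility is thus at least $\rho\gamma^\ell/4$.

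Let $x_\ell$ be her truthful winning probability, and let $u_\ell$ be her utility when her value is changed to $0$. An agent of value $0$ may bid $\gamma^\ell$, so $u_\ell\ge(\rho/4-x_\ell)\gamma^\ell$. The profile in which block $\ell$ has only zero values does not depend on the choice of $j_\ell$. In that profile the utilities are non-negative, and by WBB they sum to at most $2\gamma^T$. Hence $\mathbb E[u_\ell]\le1$, and $\mathbb E[x_\ell]\ge\rho/4-1/\gamma=\rho/8$. Summing over the blocks gives $k\ge T\rho/8>k$, a contradiction.

*Part (b).* Assume $d\ge2$ and let $\gamma$ be large. Take a path of $d-1$ agents with values $\gamma^2,\gamma^4,\dots,\gamma^{2d-2}$. Give the last of them $k$ children of value $\gamma^{2d}$.

If the $\ell$-th agent bids $\gamma^{2\ell-1}$ and withholds her children, she wins with probability at least $\rho-2/\gamma$. Her truthful utility is thus at least $(\rho-3/\gamma)\gamma^{2\ell}$. Since she is not paid, she wins with probability at least $\rho-3/\gamma$ when truthful. The $k$ leaves then receive at most $k-(d-1)(\rho-3/\gamma)$ units. Letting $\gamma\to\infty$ gives $\rho k\le k-(d-1)\rho$.

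*Part (c).* Let $\delta=1-\rho$ and $c=\lfloor\sqrt{k/2}\rfloor$, and assume $c\ge1$. The seller's neighbors are $k-2c^2$ agents of value $4$ and $2c$ *heads*. The values of the heads are independent and uniform in $\{1,2\}$. In the distribution $\mathcal P_t$, a uniformly random set of $t$ heads have $2c$ children each, all of value $4$. The other heads are childless. Each head has her own fixed set of potential children. In every such instance, the expected welfare loss is at most $4k\delta$.

Under $\mathcal P_{c-1}$ there are exactly $k$ agents, and each unserved head costs at least $1$. So a uniformly random childless head, conditioned on having value $1$, wins with probability at least $1-8k\delta/c$.

Under $\mathcal P_c$, choose a uniformly random head with children, and condition on her value being $2$. If she bids $1$ and withholds her children, the profile and the head are distributed as in the previous paragraph. Her expected truthful utility is thus at least $1-8k\delta/c$. Since she is not paid, her winning probability is at least half of this.

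The heads therefore receive at least $\frac c4(1-8k\delta/c)$ units in expectation under $\mathcal P_c$. There are $k$ agents of value $4$, so each of these units costs at least $2$. Hence $4k\delta\ge c/2-4k\delta$, that is, $\delta\ge c/(16k)$. ∎

**Corollary 1.** *Consider IC and IR mechanisms for $k$ identical units and unit-demand agents. With WBB, on networks with at most $n$ agents, the best efficiency ratio tends to $1$ if $k/\ln^{16}n\to\infty$, and tends to $0$ if $k/\ln n\to0$. Without subsidies, on networks of depth at most $d$, where $d\ge2$, the best ratio tends to $1$ if and only if $k/d\to\infty$.*

## 7 Discussions

The impossibility theorems for one item do not describe large network auctions. For identical units and unit demand, a supply polylogarithmic in the number of agents allows truthful referrals, a balanced budget and nearly optimal welfare on every network. Payments to agents are essential for this. Without them, the supply must grow linearly with the depth, and in that regime a deterministic generalization of VCG handles arbitrary valuations over bounded bundles.

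Our guarantees are asymptotic. We have not optimized the exponent $1/48$, and Theorem 1 is informative only for very large $k$. The constant in Theorem 2 is exponential in the number of goods. Three questions remain open: whether a supply of order $\log n$ suffices for any fixed efficiency ratio below one, whether Theorem 1 extends to several goods, and whether it can be made false-name-proof.
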